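# Count-Min Sketch with Conservative Updates: Distinct Items Are Not the Worst Case

Claude

*Autonomous unpublished manuscript*

## Abstract

Count-Min Sketch with Conservative Updates (CMS-CU) hashes each item to $d$ of its $m$ counters and increments only the smallest of them. Ben Mazziane and Marfoq conjectured that, under ideal hashing, a stream of distinct items maximizes its expected error. We disprove this conjecture for every $d\ge2$, even as a statement about the long-run error rate. Precisely,

1. For all $d,K\ge2$ and all sufficiently large $m$, there is a fixed stream, with no item appearing more than $K$ times, whose expected error at time $T$ exceeds that of distinct items by at least $\kappa_dKT/m^2-m$, where $\kappa_d>0$.
2. For $2\le m-d\le\sqrt m/3$, the stream $abcdabcd\ldots$ is already a counterexample. For $m-d\sim\sqrt{m\ln(3/2)}$, it raises the error rate by more than $7.5\%$.

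The first result rests on a resonance. The counters carry a slowly diffusing phase, and replaying a block of items at suitable times makes this phase advance faster than distinct items do.

## 1 Introduction

Count-Min Sketch [6] estimates frequencies in a data stream with a small array of shared counters. Its conservative variant [5, 9] increments a selected counter only if no other selected counter is smaller. This reduces the error, but the state then depends on the order of arrivals as well as on the frequencies. Sizing the sketch therefore requires knowing which streams are the hardest.

### 1.1 Previous results

Bianchi et al. [4] modeled CMS-CU by choosing $d$ counters independently and uniformly at each step. Their simulations indicated that this *uniform counters selection* produces the largest error. Ben Mazziane and Marfoq [3] observed that it describes a stream of distinct items, and they proved that absent items have the largest expected error in any stream. They conjectured that no stream is worse than the distinct one [3, Conjecture 4.1] and gave computable bounds for that stream. The interpretation of those bounds as worst-case guarantees depends on the conjecture.

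### 1.2 Contributions

Theorem 6.1 refutes the conjecture for every fixed $d\ge2$ and all large $m$. Two occurrences per item suffice, the stream is chosen before the hash functions, and the excess error grows linearly in time. The condition $d\ge2$ is necessary: for $d=1$, every stream gives an absent item expected error $T/m$.

The main obstacle is that no formula is known for the rate to be beaten, even when $d=2$. We work instead with the relative value function of uniform counters selection. We show that this function, taken modulo one, asymptotically determines how the sketch responds to a long block of items. This reduces the problem to iterating a random circle map.

Theorem 5.1 gives an elementary counterexample for $d$ close to $m$, where the conjecture can fail by a constant factor.

Section 2 fixes the model and Section 3 discusses related work. Section 4 introduces the phase. Sections 5 and 6 present the counterexamples, and Section 7 concludes. Detailed proofs are in the appendices.

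## 2 Notation and Problem Formulation

We use the single-array model of [3]. Items come from a countably infinite set, and item $i$ is hashed to a $d$-subset $h(i)$ of $[m]=\{1,\dots,m\}$.

**Assumption 2.1 (Ideal hashing).** The sets $h(i)$ are independent and uniform.

For $y\in\mathbb R^m$ and a $d$-set $S$, define
$$
(U_Sy)_u=\begin{cases}\max\{y_u,\;1+\min_{v\in S}y_v\},&u\in S,\\ y_u,&u\notin S.\end{cases}
$$
The map $U_S$ preserves the coordinatewise order and commutes with adding a constant to all coordinates. A *state* is a vector $y\in\mathbb Z^m$. Its mean is $\bar y$, its *gap* is $G(y)=\max y-\min y$, and its *level* $k$ is $\{u:y_u=k\}$. We write $\mathbf 1_u$ and $\mathbf 1_B$ for indicator vectors.

On a stream $\mathbf r$, the counters evolve by $Y(0)=0$ and $Y(t)=U_{h(r_t)}Y(t-1)$. An absent item $x$ has error
$$
e^*(T,\mathbf r)=\min_{u\in h(x)}Y_u(T).
$$
We write $e^*(T)$ when the items of the stream are distinct. The selected sets are then independent and uniform, and we call the resulting Markov chain the *uniform process*.

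**Conjecture 2.1 ([3]).** For every stream of length $T$, the expected error of every item is at most $\mathbb E e^*(T)$.

## 3 Related Work

Einziger and Friedman [8] viewed CMS-CU as a stack of Bloom filters, a viewpoint we use for Theorem 5.1. Ben Mazziane et al. [2] bounded the error on i.i.d. streams. Fusy and Kucherov [10] related it, for equiprobable items, to hypergraph peelability. Denisov, Shneer and Wachtel [7] proved positive recurrence and bounds on the speed of the uniform process for $d=2$. These works do not settle Conjecture 2.1. Attacks on frequency sketches such as [12] use adaptive adversaries, whereas our streams receive no feedback.

Several of our tools adapt known ideas. Relative value functions are standard in Markov decision theory [16]. Exponential potentials were used for balanced allocations by Peres, Talwar and Wieder [14]. Lemma D.1 follows Liggett's argument that opposite discrepancies annihilate [11], and capping the gap to obtain a lower bound follows [3]. The resonance is analogous to frequency pulling in forced oscillators [1, 15].

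## 4 The Phase of Uniform Counters Selection

**Proposition 4.1.** There are $c\in[1/m,d/m]$ and a nondecreasing, permutation-invariant function $V:\mathbb Z^m\to\mathbb R$ such that
$$
V(y+1)=V(y)+1,\qquad \min y\le V(y)\le\max y,\qquad \mathbb E_SV(U_Sy)=V(y)+c. \tag{1}
$$

*Proof.* Let $v_t(y)$ be the expected mean counter after $t$ uniform updates from $y$. The functions
$$
V_T(y)=\frac1T\sum_{t<T}\big(v_t(y)-v_t(0)\big)
$$
are nondecreasing and symmetric, and they satisfy the first two relations in (1). Moreover, $\mathbb E_SV_T(U_Sy)-V_T(y)=(v_T(y)-\bar y)/T$ and $|v_T(y)-v_T(0)|\le\|y\|_\infty$. Take a diagonal subsequence along which $V_T$ converges pointwise and $v_T(0)/T\in[1/m,d/m]$ converges. ∎

Thus $V(Y(t))-ct$ is a martingale under the uniform process. Both $V(Y(T))$ and $e^*(T)$ lie between the extreme counters. For fixed $d\ge2$ and large $m$, the gap bound of Lemma A.3 therefore gives
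$$
|\mathbb Ee^*(T)-cT|\le C_d\ln m\qquad\text{for all }T. \tag{2}
$$
We call $V(y)\bmod1$ the *phase* of $y$. It completes a turn in $\Theta(m)$ steps but stays predictable for $o(m^2)$ steps. A stream can therefore shift the phase by a chosen amount, without observing it, by inserting the right number of new items.

## 5 An Explicit Counterexample

When $d=m-1$, at least $m-1$ counters are maximal and $\min Y(T)+\max Y(T)=T$. No stream then exceeds the rate $1/2$ found in [3] for distinct items. Distinct items already lose this property at $d=m-2$.

**Theorem 5.1.** Let $\mathbf r=abcdabcd\ldots$ cycle through four distinct items, and put
$$
\rho=\liminf_{T\to\infty}\frac{\mathbb Ee^*(T,\mathbf r)}{\mathbb Ee^*(T)}.
$$

1. If $2\le m-d\le\sqrt m/3$, then $\rho>1$.
2. If $m\to\infty$ and $(m-d)^2/m\to\ln(3/2)$, then $\rho\ge784/729-o(1)$.

*Sketch proof.* The minimum counter rises whenever consecutive items together cover the array. Two items fail to do so with some probability $p$, so distinct items need about $2+p$ steps per level. The periodic stream needs only two steps per level if either pairing, $(ab)(cd)$ or $(bc)(da)$, works. Both fail with probability $O(p^2)$. Appendix B gives the details. ∎

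## 6 Counterexamples for Every Number of Hash Functions

**Theorem 6.1.** For every $d\ge2$ there is $\kappa_d>0$ with the following property. For every integer $K\ge2$ and every $m\ge m_0(d,K)$, there is a deterministic infinite stream $\mathbf r$, with no item appearing more than $K$ times, such that under Assumption 2.1
$$
\mathbb Ee^*(T,\mathbf r)\ \ge\ \mathbb Ee^*(T)+\frac{\kappa_dK}{m^2}\,T-m\qquad\text{for all }T.
$$

From now on, except in Appendix B, $d\ge2$ is fixed and $m$ is large. Positive constants $C,\kappa$ may depend on $d$ and on the fixed parameters of a statement, but never on $m$.

Fix $\eta\in(0,1)$, and put $N=\lfloor\eta m^2\rfloor$ and $M=\lceil m^{3/2}\rceil$. The stream consists of rounds. Each round takes a block of $N$ new items and plays it $K$ times. Each play is preceded by between $2M$ and $2M+m$ items that are never used elsewhere. Let $F$ be the composition of the $N$ updates of the block.

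To describe how $F$ acts on the phase, define reference states
$$
R^\varphi_u=\lfloor a_u+\varphi\rfloor,\qquad a_u=1-V(\mathbf 1_{\{1,\dots,u\}}),\qquad \varphi\in\mathbb R.
$$
For $\varphi\in[0,1)$, $R^\varphi$ is the largest vector $\mathbf 1_{\{1,\dots,u\}}$, $0\le u\le m$, at which $V$ is at most $\varphi$. Lemma C.1 gives $\varphi-C/m\le V(R^\varphi)\le\varphi$. Set $\chi(x)=e^{2\pi\mathrm ix}$ and
$$
f(\varphi)=V(FR^\varphi)-cN,\qquad \xi(\varphi)=f(\varphi)-\varphi,\qquad \widehat\xi=\int_0^1\xi(\varphi)\chi(\varphi)\,d\varphi .
$$
The random function $f$ is nondecreasing, and $f(\varphi+1)=f(\varphi)+1$.

The first lemma applies even when the block has been played before. Write $\operatorname{cap}(y)=y\wedge(\min y+g)$ with $g=\lceil B_0\ln m\rceil$, where $B_0$ is a large constant depending only on $d$.

**Lemma 6.1.** Fix $\varepsilon>0$. Let $Z$ be a random state with $G(Z)\le g$, which may depend arbitrarily on $F$. Let $\Phi$ consist of $n\in[2M,2M+m]$ uniform updates independent of $(F,Z)$. Then
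$$
V(\operatorname{cap}(F\Phi Z))\ge f\big(V(Z)+cn-\varepsilon\big)+cN-\varepsilon-E,
$$
where $E$ is a nonnegative integer-valued random variable and $\mathbb EE=o(1)$, uniformly in $n$ and in the joint law of $(F,Z)$.

The second lemma shows that the effect of the block varies with the phase.

**Lemma 6.2.** There are $\eta_0,C,\kappa>0$, depending only on $d$, such that for each $\eta\le\eta_0$ and all large $m$,
$$
|\mathbb E\xi(\varphi)|\le C/m,\qquad \|\xi(\varphi)\|_4\le C\sqrt\eta,\qquad \mathbb E|\widehat\xi|^2\ge\kappa\eta .
$$

The third lemma turns this variation into a gain. The idea is to start each play at a slightly earlier phase than the previous one. The starting phase then drifts backwards most slowly where $\xi$ is large, so those phases are visited more often.

**Lemma 6.3.** There is $\kappa_*>0$, depending only on $d$, such that the following holds for $K\ge2$, $\eta\le\eta_1(d,K)$ and large $m$. For every real random variable $v_0$ independent of $F$, there are deterministic $s_1,\dots,s_K$ such that $\psi_1=v_0+s_1$ and $\psi_{j+1}=f(\psi_j)+s_{j+1}$ satisfy
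$$
\mathbb E\sum_{j=1}^K\xi(\psi_j)\ge\kappa_*K^2\eta .
$$

These lemmas are proved in Appendices D, E and F.

*Proof of Theorem 6.1.* Choose $\eta\le\min\{\eta_1,1/(4dK)\}$ and $\varepsilon=\kappa_*K\eta/8$. Follow a comparison process that applies $\operatorname{cap}$ after every play of a block. By monotonicity, it stays below the true counters.

Suppose the earlier rounds have been fixed and leave the comparison process in state $Z_0$. This state is independent of the new block $F$. Write
$$
Z_j=\operatorname{cap}(F\Phi_jZ_{j-1}),\qquad v_j=V(Z_j)-cN+\varepsilon,
$$
where $\Phi_j$ consists of the $n_j$ updates preceding play $j$. Take $s_1,\dots,s_K$ from Lemma 6.3. Since $cm\ge1$, we can choose $n_j\in[2M,2M+m]$ and integers $k_j$ with
$$
k_j\le c(n_j+N)-2\varepsilon-s_j<k_j+c.
$$
Lemma 6.1 gives $v_j\ge f(v_{j-1}+s_j)+k_j-E_j$. The function $f$ is nondecreasing and commutes with integer shifts, so by induction
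$$
v_K\ge f(\psi_K)+\sum_j(k_j-E_j)=v_0+\sum_j\big(s_j+\xi(\psi_j)+k_j-E_j\big).
$$
Consequently, for large $m$,
$$
\mathbb E[V(Z_K)-V(Z_0)]\ge c\sum_j(n_j+N)+\tfrac12\kappa_*K^2\eta . \tag{3}
$$
All estimates are uniform in the law of $Z_0$, so rounds can be appended indefinitely.

A round has length at most $2K\eta m^2$, and $c\cdot2K\eta m^2\le m/2$. Sum (3) over the rounds completed by time $T$, and use $\min Z\ge V(Z)-g$ at the end of the last one. This yields
$$
\mathbb Ee^*(T,\mathbf r)\ge cT+\frac{\kappa_*K}{4m^2}T-\frac m2-O(\ln m).
$$
Comparison with (2) proves the theorem with $\kappa_d=\kappa_*/4$. ∎

## 7 Conclusion

Distinct items do not maximize the error of CMS-CU for any fixed $d\ge2$ and large $m$. Bounds computed under uniform counters selection therefore need a correction before they can serve as worst-case guarantees.

For fixed $d$, the relative excess we prove is of order $K/m$, and we have not made $m_0$ explicit. It remains open whether distinct items are worst up to a factor $1+o(1)$ as $m\to\infty$ with $d$ fixed. Theorem 5.1 shows that this cannot hold uniformly in $d$. The conjecture restricted to i.i.d. streams also remains open.

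## A Useful Lemmas

In the appendices, $Y(t)$ is the uniform process unless stated otherwise, and $\Delta$ denotes a one-step change. "W.o.p." means with probability $1-O(m^{-10})$. A collection is *dense* if it has at least $\kappa m$ members. Brackets $\langle\cdot\rangle$ average over independent uniform counter indices.

A state is *tight* if, for a constant $A\ge1$, it belongs to
$$
\mathcal T(A)=\{y:\langle e^{|y_u-\bar y|/A}\rangle\le A\}.
$$
Two facts follow directly from the definition.

- **(T1)** A state in $\mathcal T(A)$ has gap $O(\ln m)$, and at most a fraction $Ae^{-L/A}$ of its counters are farther than $L$ from the mean. Hence every dense set of counters has a dense subset within one level, at bounded distance from the mean.
- **(T2)** If $y,y'$ are tight and $|\bar y-\bar y'|=O(1)$, then every state between $y\wedge y'$ and $y\vee y'$ is tight and has mean $\bar y+O(1)$.

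**Lemma A.1.** Fix $\alpha,\beta>0$ and draw $\lceil\beta m\rceil$ uniform sets. Call one *isolated* if it is disjoint from all the others. Each of the following has probability $1-o(1)$.

(a) Among at least $\alpha m$ given disjoint groups of at most $d$ counters, at least $\kappa m$ are untouched.

(b) Given $B,B'$ of size at least $\alpha m$, at least $\kappa m$ sets are isolated and consist of one counter of $B$ and $d-1$ other counters of $B'$.

*Proof.* Both counts have expectation $\Omega(m)$. Changing one set changes either count by at most $d+1$. Apply the bounded differences inequality [13]. ∎

Let $b(y)$ be the largest fraction of counters in one level. For a small constant $\gamma>0$, put
$$
\mu(y)=\bar y+\gamma b(y),\qquad \Gamma_\lambda(y)=\big\langle e^{\lambda(|y_u-y_v|+\gamma b(y))}\big\rangle .
$$
By Jensen's inequality, $\Gamma_\lambda$ dominates both $\langle e^{\lambda|y_u-\bar y|}\rangle$ and $\langle e^{\lambda|y_u-\mu|}\rangle$. Conversely, $\Gamma_\lambda\le C$ on $\mathcal T(A)$ when $\lambda\le1/A$.

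**Lemma A.2.** There are $\gamma,\kappa_0,\lambda_0\in(0,1)$, depending only on $d$, such that for each fixed $\lambda\in(0,\lambda_0]$ and every state:

(a) $1/2\le m\,\mathbb E\Delta\mu\le d-\kappa_0$.

(b) $m\,\mathbb E\Delta\Gamma_\lambda\le-\kappa\Gamma_\lambda+C$.

(c) For a suitable constant $L$, the function $\omega(y,u)=e^{\lambda|y_u-\mu|}+L\Gamma_\lambda(y)$ satisfies $m\,\mathbb E\Delta\omega\le-\kappa\omega+C$.

*Proof.* Let $P_u/m$ be the probability that $u$ is incremented. Then $P_u=dx_u^{d-1}+O(1/m)$, where $x_u$ is the fraction of counters with value at least $y_u$. Lower counters have at least as large a value of $P_u$. Always $|\Delta b|\le d/m$.

Put $\delta=1/(4d)$, and call $y$ *flat* if $b>1-\delta$. In a flat state, the largest level loses $d$ counters with probability at least $3/4$ and gains at most $1/4$ in expectation. Thus $m\,\mathbb E\Delta b\le-d/2$.

(a) We have $m\,\mathbb E\Delta\bar y\in[1,d]$. In a non-flat state this quantity is at most $d-\delta$, because all selected counters are tied with probability at most $b$. It suffices to take $\gamma d\le\delta/2$.

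(b) Write $r_{uv}=|y_u-y_v|+\gamma b$. Then $|\Delta r_{uv}|\le2$ and $\mathbb E(\Delta r_{uv})^2\le C/m$. Taylor's formula gives
$$
m\,\mathbb E\Delta\Gamma_\lambda\le\lambda\big\langle e^{\lambda r_{uv}}(-|P_u-P_v|+\gamma m\,\mathbb E\Delta b)\big\rangle+C\lambda^2\Gamma_\lambda+C,
$$
where $C$ depends only on $d$ and the last term accounts for tied pairs. In a flat state, the bracket is at most $-\gamma d\,\Gamma_\lambda/2$.

In a non-flat state, let $B^-$ and $B^+$ be the $\lfloor\delta m/3\rfloor$ lowest and highest counters. For $(u,v)\in B^-\times B^+$, we have $x_u\ge1-\delta/3$ and $x_v\le1-2\delta/3$, so $P_u-P_v\ge\kappa$. By monotonicity, the average of $e^{\lambda r_{uv}}$ over $B^-\times B^+$ is at least
$$
\big\langle e^{\lambda((y_v-y_u)_++\gamma b)}\big\rangle\ge\Gamma_\lambda/2.
$$
Hence $\langle e^{\lambda r_{uv}}|P_u-P_v|\rangle\ge\kappa_1\Gamma_\lambda$, with $\kappa_1$ depending only on $d$. Choose $\gamma d\le\kappa_1/2$, and then $\lambda_0$ small.

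(c) Put $z=y_u-\mu$ and $w=e^{\lambda|z|}$. Always $m\,\mathbb E\Delta w\le Cw$. Suppose $w\ge L_0\Gamma_\lambda$, where $L_0$ is large in terms of $d$. Then $|z|\ge2$, and at most a fraction $1/L_0$ of the counters are as far from $\mu$ as $u$ is. Thus $P_u\ge d-\kappa_0/2$ if $z<0$, and $P_u\le1/4$ if $z>0$.

By (a), $m\,\mathbb E\Delta|z|\le-\min\{\kappa_0/2,1/4\}$, so $m\,\mathbb E\Delta w\le-\kappa w$ when $\lambda_0$ is small. In all cases, therefore, $m\,\mathbb E\Delta w\le-\kappa w+C\Gamma_\lambda$. Add a large multiple of (b). ∎

**Lemma A.3.** There is $A_0$, depending only on $d$, such that the following hold.

(a) Suppose $G(Y(0))\le B\ln m$. Then $\mathbb EG(Y(t))\le C\ln m$ for all $t$. W.o.p., $G(Y(t))\le C\ln m$ for all $t\le m^3$, and $Y(t)\in\mathcal T(A_0)$ for all $M\le t\le m^3$.

(b) If $Y(0)\in\mathcal T(A)$, then w.o.p. $Y(t)\in\mathcal T(A')$ for all $t\le m^3$, where $A'=A'(d,A)$.

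*Proof.* Lemma A.2(b) gives $\mathbb E\Gamma_\lambda(Y(t))\le\varrho^t\Gamma_\lambda(Y(0))+C$, with $\varrho=1-\kappa/m$. Since $e^{\lambda G}/m^2\le\Gamma_\lambda\le e^{\lambda(G+1)}$, the gap bounds follow from Jensen's and Markov's inequalities. For $t\ge M/2$, their constants depend only on $d$.

Suppose that w.o.p. $G\le C_1\ln m$ throughout $[s,m^3]$, and take $\lambda\le\min\{\lambda_0,1/(10C_1)\}$. While this gap bound holds, the centered increments $\zeta_i$ of $\Gamma_\lambda$ are $O(m^{-0.9})$. Set them to zero otherwise. W.o.p.,
$$
\Gamma_\lambda(Y(t))\le\varrho^{t-s}\Gamma_\lambda(Y(s))+C+\sum_{s<i\le t}\varrho^{t-i}\zeta_i .
$$
The squared bounds on the summands total $O(m^{-0.8})$. By Azuma's inequality, w.o.p. the sum is at most $1$ for all $t\le m^3$. Take $s=\lceil M/2\rceil$ for (a). Take $s=0$ and $\lambda\le1/A$ for (b). ∎

**Lemma A.4.** Let $y\in\mathcal T(A_0)$, and let $y'$ be a permutation of $y$. After at least $M$ steps, the laws of the processes started at $y$ and $y'$ are within $O(m^{-9})$ in total variation.

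*Proof.* It suffices to prove the bound $O(m^{-10})$ for a transposition $(u\,v)$. Drive the second process by the transposed sets until $Y_u=Y_v$. The states then coincide, and we use identical sets afterwards.

Before that time, $u$ and $v$ are never incremented together, and the lower is at least as likely to be incremented. Thus $|Y_u-Y_v|$ moves by $\pm1$, downwards with conditional probability at least $1/2$.

Split the first $M$ steps into windows of length $\lceil m^{1.4}\rceil$. The mean rises by at least $m^{0.4}$ in each window. While $G\le C\ln m$, counter $u$ therefore moves at least $m^{0.4}/2$ times per window. By comparison with a simple random walk started at $C\ln m$, surviving that many moves without meeting has conditional probability at most $1/2$. There are $\Omega(m^{0.1})$ windows, and the gap bound holds w.o.p. ∎

## B Proof of Theorem 5.1

Put $q=m-d$. Let $p$ be the probability that two independent uniform $q$-sets intersect, and $p'$ the same probability conditioned on their being different. In both parts we may assume $2\le q\le m/3$.

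**Distinct items.** Let $H_k=\{u:Y_u<k\}$. An update with set $S$ acts at the unique $k\ge1$ for which $H_{k-1}\subseteq S^c$ and $H_k\not\subseteq S^c$. It replaces $H_k$ by $H_k\cap S^c$ and leaves the other sets $H_{k'}$ unchanged. Define
$$
w(m)=0,\qquad w(q)=1,\qquad w(j)=1+p'\ \ (0<j<q),\qquad w(0)=2+p'.
$$
We claim that $\sum_{k\ge1}w(|H_k|)$ increases by at most $1$ in expectation, conditionally on the state and on the $k$ at which the update acts. This is immediate unless $|H_k|=q$. In that case, if $H_{k-1}\ne\emptyset$, then $H_k$ stays nonempty and the increase is $p'$. If $H_{k-1}=\emptyset$, then $S^c$ is uniform among the $q$-sets other than $H_k$, and the expected increase is $p'^2+(1-p')(1+p')=1$.

An absent item avoids $H_k$ with probability at most $w(|H_k|)/(2+p')$, since $q/m\le1/3$. Summing over $k$ gives
$$
\mathbb Ee^*(T)\le T/(2+p'). \tag{4}
$$

**The periodic stream.** A group of consecutive updates that covers $[m]$ raises the minimum counter by at least one. Call each of the pairs $ab,bc,cd,da$ *good* if it covers $[m]$. Each is bad with probability $p$, and any three of these events are independent. If two opposite pairs are good, the minimum grows at rate at least $1/2$. Otherwise two adjacent pairs are bad, which has probability at most $4p^2$.

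In Part 1, we have $m\ge36$ and $2/m\le p\le q^2/m\le1/9$. Also $p'\ge p-1/\binom mq\ge34p/35$. Therefore
$$
(1-4p^2)(2+p')-2\ge p\Big(\frac{34}{35}\cdot\frac{77}{81}-\frac89\Big)>0,
$$
and (4) gives $\rho>1$.

In Part 2, $p$ and $p'$ tend to $1/3$. The sets missed by the first and third items have a union of size $(2-o(1))q$ with probability $1-o(1)$. Hence all four pairs are good with probability tending to $(2/3)^4$, and the four events are asymptotically independent.

Since $q^3/m^2\to0$, every three of the items cover $[m]$ with probability $1-o(1)$. The rate is then at least $1/3$. It is at least $3/8$ if some pair is good, by a grouping such as $(ab)(cda)(bcd)$. The expected rate is thus at least
$$
\frac12-\frac18\Big(1-\frac49\Big)^2-\frac1{24}\cdot\frac1{81}-o(1)=\frac{112}{243}-o(1).
$$
Dividing by the bound $3/7+o(1)$ from (4) proves Part 2. ∎

## C Sensitivity of the Phase

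Write $\nabla_uV(y)=V(y+\mathbf 1_u)-V(y)$ and $X(y,S)=V(U_Sy)-V(y)$. Both lie in $[0,1]$, and $\mathbb E_SX(y,S)=c$. If $S$ lies within the level of $u$, then $X(y,S)\ge\nabla_uV(y)$ by symmetry and monotonicity. Hence
$$
\nabla_uV(y)\le C_\delta/m\qquad\text{if the level of }u\text{ has at least }\delta m/2\text{ counters}. \tag{5}
$$

**Lemma C.1.** For each fixed $\lambda\in(0,\lambda_0]$, we have $\nabla_uV(y)\le C\omega(y,u)/m$ for all $y$ and $u$.

*Proof.* Let $\tau$ be the first step at which $u$ is incremented together with another counter. We first prove
$$
\mathbb E\sum_{t<\tau}\omega(Y(t),u)\le Cm\,\omega(y,u). \tag{6}
$$

Suppose $\omega(y,u)\le A$. Then $y$ is tight and $|y_u-\bar y|=O(1)$. During $Lm$ steps, with $L$ a large constant, $u$ is untouched with probability at least $\kappa$, while the mean rises by between $L$ and $dL$. By Lemma A.3(b) and (T1), with probability at least $\kappa$ there is then a dense level $k$ with $Y_u\le k\le Y_u+C$.

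From such a state, the following has probability at least $\kappa$: one of the next $m$ sets is isolated and consists of $u$ and $d-1$ other counters of level $k$. This raises $u$ by one, and it triggers $\tau$ if $u$ was at level $k$. Meanwhile, level $k$ stays dense with probability $1-o(1)$, by Lemma A.1(a). Repeating a bounded number of times gives $\Pr(\tau\le C_Am)\ge\kappa_A$.

By Lemma A.2(c), $\mathbb E\omega(Y(t),u)\le(1-\kappa/m)^t\omega(y,u)+C_1$. Take $A=4C_1$. Take $n=O(m)$ large enough that $n\ge C_Am$ and $(1-\kappa/m)^n\le1/2$. With $\omega'=\omega+C_1/\kappa_A$, the cases $\omega\le A$ and $\omega>A$ both give
$$
\mathbb E[\omega'(Y(n),u);\tau>n]\le\omega'(y,u)-\omega(y,u)/4.
$$
Summing over successive periods of $n$ steps proves (6).

Now let $\Lambda=\sup_{y,u}m\nabla_uV(y)/\omega(y,u)$, which is at most $m$. By (1),
$$
\nabla_uV(y)=\mathbb E_S\big[V(U_S(y+\mathbf 1_u))-V(U_Sy)\big].
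$$
Put $\ell=y_u$. The two updated states differ exactly by $\mathbf 1_u$, except in two cases.

- If $u\in S$ and $\min_{S\setminus\{u\}}y=\ell$, they coincide. This is the event $\tau=1$.
- If $u\in S$ and $\min_{S\setminus\{u\}}y=\ell+1$, they also differ by one at up to $d-1$ further counters of level $\ell+1$.

If level $\ell+1$ has $am$ counters, the second case has probability at most $d^2a/m$. Raise the further counters one at a time. Each contributes at most $C_\delta/m$ if $a\ge\delta$, by (5), and at most $C\Lambda\omega(y,u)/m$ otherwise. Thus
$$
\nabla_uV(y)\le\mathbb E[\nabla_uV(Y(1));\tau>1]+(C_\delta+C\delta\Lambda)\,\omega(y,u)/m^2,
$$
where $C$ does not depend on $\delta$. Iterating and using (6), which also shows that $\tau$ is almost surely finite, gives $\Lambda\le C'_\delta+C'\delta\Lambda$. Choose $\delta<1/(2C')$. ∎

**Corollary C.2.**

(a) If $y$ is tight, then $\mathbb E_SX(y,S)^4\le C/m^4$ and $|V(y)-\bar y|\le C$.

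(b) If $y,y'$ are tight, have means within $O(1)$, and differ in at most $\delta m$ coordinates, then $|V(y)-V(y')|\le C\sqrt\delta$, with $C$ independent of $\delta$.

(c) From a tight state, $\|V(Y(t))-V(Y(0))-ct\|_4\le C\sqrt t/m$ for $t\le m^2$.

(d) From a state with gap $O(\ln m)$, $\|V(Y(M))-V(Y(0))-cM\|_2=o(1)$.

*Proof.* Use Lemma C.1 with $\lambda$ small. For tight $y$, it gives $X(y,S)\le(C/m)\sum_{u\in S}e^{\lambda|y_u-\bar y|}$, which proves the moment bound in (a). Joining $y$ to $y'$ by unit moves and using (T2) gives
$$
|V(y)-V(y')|\le\frac Cm\sum_{u:\,y_u\ne y'_u}\big(e^{\lambda|y_u-\bar y|}+e^{\lambda|y'_u-\bar y|}\big).
$$
Cauchy–Schwarz proves (b), and taking $y'$ constant completes (a). Part (c) follows from (a), Lemma A.3(b), and Burkholder's inequality $\|\sum D_i\|_4^2\le C\sum\|D_i\|_4^2$ for martingale differences. For (d), the gap stays $O(\ln m)$ w.o.p. A small $\lambda$ then gives $X\le Cm^{-0.9}$, so the variance is $O(m^{-0.3})$. ∎

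**Lemma C.3.** If $y\in\mathcal T(A)$ and the level of $u$ has at least $\alpha m$ counters, then $\nabla_uV(y)\ge\kappa/m$.

*Proof.* Put $\ell=y_u$, so that $|\ell-\bar y|\le C$. Let $A'$ be as in Lemma A.3(b). By Corollary C.2(a), (T1) and Cauchy–Schwarz, there is $L$ with the following property. For $z\in\mathcal T(A')$, the sets with $|\min_Sz-\bar z|>L$ contribute at most $1/(2m)$ to $\mathbb E_SX(z,S)=c$. Since $c\ge1/m$, there is a level $k$ within $L$ of $\bar z$ at which raising any $d$ counters increases $V(z)$ by at least $1/(2m)$.

Choose integers $L_1,L_2\ge1$, bounded independently of $m$, with $\bar y+L_1-L>\ell$ and $\bar y+d(L_1+1)+L\le\ell+L_2$. Run $2L_2$ periods of $\lceil L_1m/(2L_2)\rceil$ steps, ending at time $t$. W.o.p., the level $k$ associated with $Y(t)$ lies in $(\ell,\ell+L_2]$.

For each $v$ initially in level $\ell$, let $Y^v\ge Y$ be the process started at $y+\mathbf 1_v$ and driven by the same sets. Say that $v$ *marks* the counters where $Y^v>Y$. We claim that with probability $1-o(1)$, at time $t$ every level in $(\ell,\ell+L_2]$ contains a dense family of disjoint $d$-sets, marked by pairwise different counters $v$.

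In the first $L_2$ periods, use Lemma A.1(b) to make levels $\ell+1,\dots,\ell+L_2$ dense in turn: an isolated set inside one level moves to the next. Throughout, Lemma A.1(a) preserves a dense part of every family already built, including the self-marked singletons at level $\ell$.

In the remaining periods, pass the marks upwards one level at a time. Let $B$ contain one representative of each marked group at level $j$, and let $B'$ be level $j+1$. An isolated set from Lemma A.1(b) ends entirely at level $j+1$ in $Y$. If $v$ marks its representative, it ends at levels at least $j+2$ in $Y^v$. This proves the claim.

It follows that $\sum_v[V(Y^v(t))-V(Y(t))]\ge\kappa$ with probability $1-o(1)$. This sum is nonnegative, and by (1) and symmetry its expectation is at most $m\nabla_uV(y)$. ∎

## D Proof of Lemma 6.1

We first show that a long block approximately preserves the order of the values of $V$.

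**Lemma D.1.** Uniformly over deterministic $y,y'\in\mathcal T(A)$ with $V(y)-1\le V(y')\le V(y)$,
$$
\mathbb E\big(V(Fy')-V(Fy)\big)_+=o(1).
$$

*Proof.* Drive $Y,Y'$ from $y,y'$ by the same sets, and put $W=Y\vee Y'$. Monotonicity gives $W(t+1)\le U_SW(t)$. Hence
$$
D(t)=\mathbb E[V(W(t))-V(Y(t))]
$$
is nonnegative and nonincreasing. Also $D(0)\le C$, by Corollary C.2. It suffices to show $D(N)=o(1)$.

Call a time *regular* if both states lie in $\mathcal T(A')$ and $|V(Y)-V(Y')|\le2$. Their means are then within $O(1)$. A time $t=O(m)$ is regular with probability $1-O(1/m)$, by Lemma A.3(b) and Corollary C.2(c). Fix $\delta\in(0,1)$, and call a time *crossed* if both $\{u:Y_u<Y'_u\}$ and $\{u:Y'_u<Y_u\}$ have at least $\delta m$ elements.

Start from a regular crossed time, and define
$$
B_k=\{u:Y_u<k\le Y'_u\},\qquad B'_k=\{u:Y'_u<k\le Y_u\}.
$$
By (T1), some $B_k$ and $B'_{k'}$ are dense, with $|k-k'|\le C_\delta$. An isolated set inside $B_k$ moves into $B_{k+1}$, and likewise for $B'_{k'}$. By Lemma A.1, after $O_\delta(m)$ steps both $B_k$ and $B'_k$ are dense for a common $k$, with probability $1-o(1)$.

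The state $W$ remains tight w.o.p. So each of these two sets has a dense subset that lies within one level of $W$ and stays untouched for $m$ further steps, again with probability $1-o(1)$. Whenever such dense subsets exist, the next set $S$ lies in their union and meets both with probability at least $\kappa_\delta$. Such an update leaves $W$ unchanged, since it raises values only to at most $k$ in either process. However, $X(W,S)\ge\kappa_\delta/m$ by Lemma C.3. Therefore, for some $n=O_\delta(m)$,
$$
D(jn)-D((j+1)n)\ge\kappa_\delta\Pr(jn\text{ is regular and crossed}).
$$
Thus this probability is at most $\delta$ for some $j=O_\delta(1)$.

Consider that time $jn$. By Corollary C.2(b), the quantity $V(W)-\max\{V(Y),V(Y')\}$ is at most $C$ if the time is regular, and at most $C\sqrt\delta$ if it is also uncrossed. It is always at most $\|y-y'\|_\infty=O(\ln m)$. Moreover, $\mathbb E(V(Y')-V(Y))_+=o(1)$ by Corollary C.2(c). Hence $D(N)\le D(jn)\le C\sqrt\delta+o(1)$. Let $\delta\to0$. ∎

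The dependence of $Z$ on $F$ is handled by a list of states whose size does not grow with $m$.

**Lemma D.2.** For every $\varepsilon>0$, there is a list of at most $C_\varepsilon$ tight states with the following property. Every $y\in\mathcal T(A_0)$ with $y_1\le\dots\le y_m$ dominates an integer translate $y^\circ$ of a listed state with $V(y^\circ)\ge V(y)-\varepsilon/2$.

*Proof.* Translate so that $\bar y\in[0,1)$. Tightness gives
$$
-A_0\ln\frac{A_0m}{i}\le y_i\le1+A_0\ln\frac{A_0m}{m-i+1}.
$$
Split $[m]$ into $J$ consecutive intervals of nearly equal size. On the first, let $y_i^\circ$ be the floor of the lower bound. On each other interval, let $y^\circ$ equal the first value of $y$ in that interval. These values are $O(\ln J)$ in absolute value, so the number of possible $y^\circ$ is bounded in terms of $J$.

We have $\lfloor-A_0\ln(3A_0m/i)\rfloor\le y_i^\circ\le y_i$. Thus $y^\circ$ is tight and has bounded mean, with constants independent of $J$. Since $y$ is sorted and integer-valued, $y^\circ$ differs from $y$ on only $O(\ln J)$ intervals. Apply Corollary C.2(b) with $J$ large. ∎

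*Proof of Lemma 6.1.* Monotonicity gives $G(F\Phi Z)\le G(\Phi Z)+G(F0)$. W.o.p., $\Phi Z\in\mathcal T(A_0)$ and $G(F0)\le C\ln m$, with constants depending only on $d$. For $B_0$ large, the cap therefore has no effect w.o.p. All differences below are $O(m^2)$, so events of probability $O(m^{-9})$ contribute $o(1)$.

Define $Q(x,y)=(f(x)+cN-V(Fy))_+$. This function is nondecreasing in $x$ and nonincreasing in $y$. It satisfies $Q(x+1,y+1)=Q(x,y)$ and $Q(x+1,y)\le Q(x,y)+1$. Lemma D.1 with $y'=R^{V(y)}$ gives
$$
\mathbb EQ(V(y),y)=o(1)\qquad\text{uniformly over deterministic tight }y. \tag{7}
$$
Put $x=V(Z)+cn-\varepsilon$. It suffices to prove $\mathbb EQ(x,\Phi Z)=o(1)$. The error can then be made integer-valued using $\lceil(z-\varepsilon)_+\rceil\le(1+1/\varepsilon)z$ for $z\ge0$.

Let $Z'$ be the state after the first $M$ updates of $\Phi$, and let $\Phi'$ comprise the remaining updates. W.o.p., $Z'\in\mathcal T(A_0)$. Conditionally on $(F,Z,Z')$, Lemma A.4 lets us sort $Z'$ at expected cost $o(1)$. We can then lower it to the state $Z^\circ$ of Lemma D.2, which gives
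$$
\mathbb EQ(x,\Phi Z)\le\mathbb EQ(x,\Phi'Z^\circ)+o(1).
$$
By Corollary C.2(c,d), $x\le V(\Phi'Z^\circ)-\varepsilon/2+\zeta$ for some $\zeta\ge0$ with $\mathbb E\zeta=o(1)$. Hence
$$
Q(x,\Phi'Z^\circ)\le\lceil(\zeta-\varepsilon/2)_+\rceil+\sum_{y^\circ\text{ in the list}}Q\big(V(\Phi'y^\circ),\Phi'y^\circ\big).
$$
For each listed $y^\circ$, the state $\Phi'y^\circ$ is independent of $F$ and tight w.o.p. The list has bounded size, so (7) completes the proof. ∎

## E Proof of Lemma 6.2

The first two estimates follow from (1), Corollary C.2(c), and $|V(R^\varphi)-\varphi|\le C/m$.

Let $S_1,\dots,S_N$ be the sets of the block, and let $R^\varphi(t)$ be the result of applying the first $t$ of them to $R^\varphi$. Put
$$
H_t(S)=\int_0^1X(R^\varphi(t),S)\chi(\varphi)\,d\varphi .
$$
Since $\mathbb E_SH_t(S)=c\int_0^1\chi=0$, the variables $H_t(S_{t+1})$ are martingale differences. Their sum differs from $\widehat\xi$ by a deterministic number. It therefore suffices to show
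$$
\mathbb E|H_t(S_{t+1})|^2\ge\kappa/m^2\qquad(t<N), \tag{8}
$$
with $\kappa$ independent of $\eta$.

**Real positions.** The map $U_S$ commutes with $y\mapsto\lfloor y+\varphi\rfloor$. Thus $R_u^\varphi(t)=\lfloor a_u(t)+\varphi\rfloor$, where $a(t)=U_{S_t}\cdots U_{S_1}a$. W.o.p. $R^0(t)$ is tight, and then so are all states between $R^0(t)$ and $R^0(t)+3$. In that case some interval $I$ of length $1/4$ contains at least $5\alpha m$ of the positions $a_u(t)$, where $\alpha=\alpha(d)>0$.

**The positions are spread out.** Let $L\ge2$ be an integer. Suppose an interval of length $1/L$ contains at least $\alpha m$ positions. Then, for some $\varphi\in L^{-1}\mathbb Z\cap[0,1)$, these counters share a level in $R^\varphi(t)$ and are all higher in $R^{\varphi+2/L}(t)$. Raise half of them one at a time and apply Lemma C.3. This gives
$$
V(R^{\varphi+2/L}(t))-V(R^\varphi(t))\ge\kappa_2,
$$
with $\kappa_2$ independent of $L$. Fix $L>5/\kappa_2$.

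By Corollary C.2(c) and Chebyshev's inequality, all these differences are at most $5/L$ with probability at least $1-CL^3\eta$. Choose $\eta_0$ small. With probability at least $1/2$, the state $R^0(t)$ is then tight and no interval of length $1/L$ contains $\alpha m$ positions. We work on this event.

**Comparing two updates.** Order the counters with positions in $I$ increasingly, and take four consecutive groups $B_1,\dots,B_4$ of size $\lceil\alpha m\rceil$. Choose a $(d-1)$-set $J\subseteq B_1$, a counter $v\in B_2$, and a counter $v'\in B_4$. Since $B_3$ lies between $v$ and $v'$,
$$
1/L<a_{v'}(t)-a_v(t)\le1/4.
$$
Put $S=J\cup\{v\}$ and $S'=J\cup\{v'\}$. If $v$ and $v'$ share a level in $R^\varphi(t)$, the two updates have the same $X$ by symmetry.

The remaining $\varphi$ form an arc modulo one, of length between $1/L$ and $1/4$. On this arc, $B_1\cup\{v\}$ lies in one level and $v'$ lies in the next. The set $J$ is nonempty because $d\ge2$, so Lemma C.3 gives
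$$
X(R^\varphi(t),S)-X(R^\varphi(t),S')=\nabla_vV(R^\varphi(t)+\mathbf 1_J)\ge\kappa/m.
$$
The argument of $\chi$ varies by at most $\pi/2$ on the arc. Hence $|H_t(S)-H_t(S')|\ge\kappa/(\sqrt2Lm)$.

The sets of either form make up a positive fraction of all $d$-sets. Averaging the inequality $|H_t(S)|^2+|H_t(S')|^2\ge\frac12|H_t(S)-H_t(S')|^2$ over $J,v,v'$ proves (8). ∎

## F Proof of Lemma 6.3

We choose the shifts at random and bound the average gain. Let $\theta$ be uniform on $[0,1]$. Let $\theta_j$ have density $1+\cos\big(2\pi(x+\frac j{2K})\big)$ on $[0,1]$. Take these variables independent of each other and of $(F,v_0)$, and define the shifts by $s_1+\dots+s_j=\theta+\theta_j$.

The variable $\varphi=v_0+\theta$ is uniform modulo one and independent of $F$. Moreover,
$$
\psi_j=\varphi+\theta_j+\Sigma_j,\qquad \Sigma_j=\sum_{i<j}\xi(\psi_i).
$$
Write $\bar\xi=\int_0^1\xi$. Integrating over $\theta_j$ gives
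$$
\mathbb E[\xi(\psi_j)\mid F,\varphi,\theta_1,\dots,\theta_{j-1}]=\bar\xi+\operatorname{Re}\Big[\widehat\xi\,\chi\Big(\frac j{2K}-\varphi-\Sigma_j\Big)\Big]. \tag{9}
$$
Given $F$, the density of $\psi_j$ modulo one is at most $2$. Lemma 6.2 therefore gives $\|\Sigma_j\|_4\le CK\sqrt\eta$. It also gives $\|\widehat\xi\|_4\le C\sqrt\eta$ and $\mathbb E\bar\xi=O(1/m)$.

Expand $\chi(-\Sigma_j)=1-2\pi\mathrm i\Sigma_j+O(\Sigma_j^2)$ in (9). The constant term averages to zero over $\varphi$, so
$$
\mathbb E\xi(\psi_j)=\sum_{i<j}\operatorname{Re}\mathbb E\Big[-2\pi\mathrm i\,\widehat\xi\,\chi\Big(\frac j{2K}-\varphi\Big)\xi(\psi_i)\Big]+O_K(\eta^{3/2})+O(1/m).
$$
Replace $\xi(\psi_i)$ by its conditional expectation (9), and drop $\Sigma_i$ there at a further cost $O_K(\eta^{3/2})$. Averaging over $\varphi$ turns the $i$-th summand into
$$
\operatorname{Re}\Big[-\pi\mathrm i\,\chi\Big(\frac{j-i}{2K}\Big)\Big]\,\mathbb E|\widehat\xi|^2=\pi\sin\frac{\pi(j-i)}K\;\mathbb E|\widehat\xi|^2 .
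$$
Finally,
$$
\sum_{1\le i<j\le K}\sin\frac{\pi(j-i)}K=\frac K2\cot\frac\pi{2K}\ge\frac{K^2}4 .
$$
With $\kappa$ from Lemma 6.2, we obtain
$$
\mathbb E\sum_{j=1}^K\xi(\psi_j)\ge\frac\pi4\kappa K^2\eta-C_K\eta^{3/2}-O(K/m).
$$
For $\eta\le\eta_1(d,K)$ and large $m$, this is at least $\kappa K^2\eta/2$, whatever the law of $v_0$. Some deterministic choice of the shifts attains at least this average. ∎
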